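# Moderate deviations for modified Durbin–Watson statistics: how far the Chen–Ledoux condition can be weakened

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the stable first-order autoregressive process with first-order autoregressive errors. For i.i.d. noise, Bitseki Penda, Djellout and Proïa gave a moderate deviation principle for the Durbin–Watson statistic under a Chen–Ledoux condition on the fourth power of the noise. We determine how far this condition can be weakened if the statistic may be replaced by any function of the observations that depends neither on the speed nor on the law of the noise. First let the noise be a martingale difference sequence with constant conditional variance and a square-integrable conditional tail bound, and let the speed be regular. A modification of order $o_{\mathbb P}(n^{-1/2})$ then lowers the exponent from $4$ to $1$. No statistic allows a smaller exponent, or even a sublinear function of the noise. For i.i.d. noise with finite variance, a second modification of the same order satisfies the principle at every speed, with no tail condition. No statistic achieves both improvements.

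## 1. Introduction

We observe $X_0,\dots,X_n$ from the model
$$
X_k=\theta X_{k-1}+\varepsilon_k,\qquad \varepsilon_k=\rho\,\varepsilon_{k-1}+V_k,\qquad k\ge1. \tag{1.1}
$$
Throughout, $|\theta|<1$, $|\rho|<1$, the initial values $X_0,\varepsilon_0$ are square-integrable, and the noise $(V_k)$ is centered with unknown variance $\sigma^2\in(0,\infty)$. The least squares estimators and the Durbin–Watson statistic [9] are
$$
\widehat\theta_n=\frac{\sum_{k=1}^nX_kX_{k-1}}{\sum_{k=1}^nX_{k-1}^2},\qquad
\widehat\rho_n=\frac{\sum_{k=1}^n\widehat\varepsilon_k\widehat\varepsilon_{k-1}}{\sum_{k=1}^n\widehat\varepsilon_{k-1}^{\,2}},\qquad
\widehat D_n=\frac{\sum_{k=1}^n(\widehat\varepsilon_k-\widehat\varepsilon_{k-1})^2}{\sum_{k=0}^n\widehat\varepsilon_k^{\,2}},
$$
where $\widehat\varepsilon_0=X_0$ and $\widehat\varepsilon_k=X_k-\widehat\theta_nX_{k-1}$.

For i.i.d. noise, Bercu and Proïa [3] found their limits and proved their asymptotic normality. Bitseki Penda, Djellout and Proïa [4] then used martingale methods to study deviations of size $b_n/\sqrt n$. They assume either Gaussian noise or the Chen–Ledoux condition
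$$
\lim_{n\to\infty}\frac1{b_n^2}\log\Big(n\,\mathbb P\big(|V_1|^a>b_n\sqrt n\big)\Big)=-\infty \tag{1.2}
$$
with $a=4$. This condition is restrictive. For Laplace noise it means $b_n=o(n^{1/14})$. For Student noise it requires more than eight degrees of freedom and $b_n^2=o(\log n)$.

Other moderate deviation results for autoregressions assume Gaussian integrability of the noise (Worms [19], Miao and Shen [16], Jiang, Yang and Yu [12], Proïa [17]) or bounded noise (Fan and Shao [11]). For plain sums, the relevant exponent in (1.2) is $a=1$: see Ledoux [14], Eichelsbacher and Löwe [10] and, for martingales, Djellout [8]. Recent work on linear systems with heavy-tailed noise [13], [20] gives finite-sample error bounds rather than exact rate functions.

We ask how much of (1.2) is forced by the estimation problem itself. A *statistic* is a sequence of Borel functions of $(X_0,\dots,X_n)$. Like $\widehat D_n$, it may not depend on the parameters, on the law of the noise, or on $(b_n)$. The answer depends on whether independence may be used.

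* For martingale difference noise satisfying (M.1) and (M.2) below, and for regular speeds, the best exponent is exactly $a=1$. The lower bound applies to every statistic.
* For i.i.d. noise with finite variance, condition (1.2) can be dropped, for all speeds at once.

Both positive results keep the rate functions of [4], and use statistics that differ from the classical ones by $o_{\mathbb P}(n^{-1/2})$. Some modification is unavoidable, as Proposition 3.3 shows.

Several ideas come from earlier work. Truncation at a level adapted to the size of the deviation is due to Catoni [5]. We select this level by a rule in the spirit of Lepskii [15]. Devroye, Lerasle, Lugosi and Oliveira [7] used a rule of this kind for the mean, with a loss in the constants. They also showed that an unknown variance obstructs sub-Gaussian mean estimation at several confidence levels at once. Our rule needs no bound on the variance and loses nothing in the rate function. Our lower bound combines Bahadur's change of measure [1] with the idea of Bahadur and Savage [2] that rare large values can hide a shift. Here the shift depends on the state, the large values feed back into the process, and the conditional variance must stay constant.

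Section 2 treats martingale difference noise and Section 3 treats independent noise. Section 4 contains the constructions and all the proofs.

We recall from [3] the limits
$$
\theta^*=\frac{\theta+\rho}{1+\theta\rho},\qquad \rho^*=\theta\rho\,\theta^*,\qquad D^*=2(1-\rho^*),
$$
and the asymptotic covariance matrix of $(\widehat\theta_n,\widehat\rho_n)$,
$$
\Gamma=\begin{pmatrix}\sigma_\theta^2&\theta\rho\,\sigma_\theta^2\\ \theta\rho\,\sigma_\theta^2&\sigma_\rho^2\end{pmatrix},\qquad
\sigma_\theta^2=\frac{1-\theta\rho}{1+\theta\rho}\big(1-\theta^{*2}\big),\qquad
\sigma_\rho^2=\theta^2\rho^2\sigma_\theta^2+(1-\theta^2\rho^2)\theta^{*2}.
$$
The rate functions of [4] are
$$
I_\Gamma(x)=\sup_{y\in\mathbb R^2}\Big(y'x-\tfrac12y'\Gamma y\Big),\qquad I_D(x)=\frac{x^2}{8\sigma_\rho^2}. \tag{1.3}
$$
If $\sigma_\rho=0$, then $I_D$ is zero at the origin and infinite elsewhere.

**Remarks and Notations.** A *speed* is a nondecreasing positive sequence $(b_n)$ with $b_n\to\infty$ and
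$$
t_n:=b_n/\sqrt n\longrightarrow0 .
$$
It is *regular* if $(t_n)$ is nonincreasing. An LDP is a large deviation principle with normalization $b_n^2$, in the sense of [6]. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $M'$ for the transpose of $M$, and $\pi_r$ for the projection onto the closed ball of radius $r$ centered at the origin. The inverse of a singular matrix, or of the number $0$, is taken to be zero. The positive constants $c,C$ may change from line to line.

## 2. On moderate deviations under martingale difference noise

Let $(V_k)$ be adapted to a filtration $(\mathcal F_k)$ for which $X_0$ and $\varepsilon_0$ are $\mathcal F_0$-measurable. We use the following hypotheses.

**(M.1)** For all $k\ge1$, $\ \mathbb E[V_k\mid\mathcal F_{k-1}]=0$ and $\mathbb E[V_k^2\mid\mathcal F_{k-1}]=\sigma^2$ a.s.

**(M.2)** There is a random variable $W\ge0$ with $\mathbb E[W^2]<\infty$ such that, for all $k\ge1$ and $y\ge0$,
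$$
\mathbb P(|V_k|>y\mid\mathcal F_{k-1})\le\mathbb P(W>y)\quad\text{a.s.}
$$

**(CL$_a$)** The variable $W$ satisfies
$$
\lim_{n\to\infty}\frac1{b_n^2}\log\Big(n\,\mathbb P\big(W^a>b_n\sqrt n\big)\Big)=-\infty .
$$

We call the noise *independent* if it is i.i.d. and independent of $(X_0,\varepsilon_0)$. In that case (M.1) and (M.2) hold with $W=|V_1|$, and (CL$_a$) is (1.2).

**Theorem 2.1.** *There are statistics $\widetilde\theta_n,\widetilde\rho_n,\widetilde D_n$ with the following properties whenever (M.1) and (M.2) hold. First,*
$$
\sqrt n\,\big(\widetilde\theta_n-\widehat\theta_n,\ \widetilde\rho_n-\widehat\rho_n,\ \widetilde D_n-\widehat D_n\big)\longrightarrow0\quad\text{in probability.} \tag{2.1}
$$
*Second, for every regular speed satisfying (CL$_1$), the sequences*
$$
\frac{\sqrt n}{b_n}\begin{pmatrix}\widetilde\theta_n-\theta^*\\ \widetilde\rho_n-\rho^*\end{pmatrix}
\qquad\text{and}\qquad
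\frac{\sqrt n}{b_n}\big(\widetilde D_n-D^*\big) \tag{2.2}
$$
*satisfy LDPs with good rate functions $I_\Gamma$ and $I_D$.*

**Remark 2.1.** If $\mathbb E[e^{sW}]<\infty$ for some $s>0$, then (CL$_1$) holds at every speed. For Laplace noise, the theorem therefore covers every regular speed, whereas (CL$_4$) stops at $n^{1/14}$. No exponential condition is imposed on the initial values.

We turn to the lower bound. Let $f$ be a continuous positive probability density with mean zero and finite variance, such that
$$
\log f(x)=o(|x|)\qquad\text{as }|x|\to\infty. \tag{2.3}
$$
Examples are the Student densities with more than two degrees of freedom, and the densities proportional to $\exp(-|x|/\log(2+|x|))$ or to $\exp(-|x|^\gamma)$ with $0<\gamma<1$.

Let $\mathcal N(f)$ be the class of noises that satisfy (M.1) and are bounded perturbations of an i.i.d. noise with density $f$. Precisely, we require $|V_k-U_k|\le B$ for some constant $B$, where $U_k$ is $\mathcal F_k$-measurable, is independent of $\mathcal F_{k-1}$ and has density $f$. Such a noise satisfies (M.2) with $W=|U_1|+B$.

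**Theorem 2.2.** *Let $X_0=\varepsilon_0=0$ and let $f$ be as above. Let $T_n$ be any statistic that converges in probability to $D^*$ for all $(\theta,\rho)\in(-1,1)^2$ and all noises in $\mathcal N(f)$. Fix $(\theta,\rho)$ and let the noise be i.i.d. with density $f$. Then there is $\delta>0$ such that*
$$
\lim_{n\to\infty}\frac1n\log\mathbb P\big(|T_n-D^*|>\delta\big)=0. \tag{2.4}
$$
*Moreover, there is a regular speed such that, for every $x>0$,*
$$
\lim_{n\to\infty}\frac1{b_n^2}\log\mathbb P\Big(\frac{\sqrt n}{b_n}|T_n-D^*|>x\Big)=0. \tag{2.5}
$$

For a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$, let (CL$_\varphi$) be the condition (CL$_a$) with $\varphi(W)$ in place of $W^a$. We call $\varphi$ *sufficient* if there is a statistic $T_n$ such that $\sqrt n\,(T_n-D^*)/b_n$ satisfies the LDP with rate function $I_D$ whenever (M.1) and (M.2) hold and the speed is regular and satisfies (CL$_\varphi$).

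**Corollary 2.3.** *The function $\varphi(y)=y$ is sufficient. No function with $\varphi(y)=o(y)$ at infinity is sufficient. In particular, $y^a$ is sufficient if and only if $a\ge1$.*

**Remark 2.2.** The speed in (2.5) depends on the statistic, and the proof uses noises of arbitrarily large variance. The lower bound says nothing about procedures that are given $(b_n)$ or a bound on $\sigma^2$.

The proofs are in Sections 4.1 and 4.2.

## 3. On moderate deviations under independent noise

If the noise is independent, every bounded function of $V_k$ is uncorrelated with the past. This removes the obstruction of Theorem 2.2.

**Theorem 3.1.** *There are statistics $\widetilde\theta_n,\widetilde\rho_n,\widetilde D_n$ such that, for every independent noise with mean zero and finite positive variance, (2.1) holds and, at every speed, the sequences (2.2) satisfy LDPs with good rate functions $I_\Gamma$ and $I_D$.*

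**Remark 3.1.** These statistics thus obey, under finite variance alone, the principles that [4] gives for Gaussian noise. As in [4], the assertions are asymptotic for a fixed model, and we claim no uniformity in the law of the noise.

Since (2.5) is incompatible with an LDP with a good rate function, Theorem 2.2 immediately gives the following.

**Corollary 3.2.** *Any statistic $\widetilde D_n$ as in Theorem 3.1 is inconsistent for $D^*$ in some model satisfying (M.1) and (M.2). Hence no statistic satisfies both Theorem 2.1 and Theorem 3.1.*

For the second assertion, take $f$ proportional to $e^{-\sqrt{|x|}}$. Every noise in $\mathcal N(f)$ satisfies (CL$_1$) with $b_n=n^{1/10}$, so the statistic of Theorem 2.1 is consistent on $\mathcal N(f)$.

We end with two elementary examples concerning the unmodified statistic.

**Proposition 3.3.** *Let $X_0=\varepsilon_0=0$. For every $(\theta,\rho)$ there is $\delta>0$ such that*
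$$
\limsup_{n\to\infty}\frac1{b_n^2}\log\mathbb P\big(|\widehat D_n-D^*|>\delta\big)=0
$$
*in each of the following cases:*

*(a) the noise is i.i.d. Laplace and $b_n=n^{1/3}$;*

*(b) the noise is i.i.d. with a suitable symmetric law having all moments, and $(b_n)$ is a suitable increasing speed that satisfies (CL$_4$) but is not regular.*

**Remark 3.2.** By (a), Theorems 2.1 and 3.1 are false for $\widehat D_n$ itself. By (b), Theorem 3.3 of [4], which is stated for all increasing speeds, needs an additional hypothesis such as regularity.

## 4. Proof of the main results

We assume (M.1) and (M.2) throughout. Put
$$
\alpha=\begin{pmatrix}\theta+\rho\\-\theta\rho\end{pmatrix},\qquad
\Phi_k=\begin{pmatrix}X_k\\X_{k-1}\end{pmatrix},\qquad
A=\begin{pmatrix}\theta+\rho&-\theta\rho\\1&0\end{pmatrix},\qquad
e_1=\begin{pmatrix}1\\0\end{pmatrix}.
$$
Then $|\alpha|<3$ and, for $k\ge2$,
$$
X_k=\alpha'\Phi_{k-1}+V_k,\qquad \Phi_k=A\Phi_{k-1}+V_ke_1. \tag{4.1}
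$$
The eigenvalues of $A$ are $\theta$ and $\rho$, so $\|A^l\|\le C\lambda^l$ for some $\lambda\in(0,1)$. The unique solution $\Lambda$ of $\Lambda-A\Lambda A'=\sigma^2e_1e_1'$ is positive definite, and
$$
\sigma^2\Lambda^{-1}=(1-\theta^2\rho^2)\begin{pmatrix}1&-\theta^*\\-\theta^*&1\end{pmatrix}. \tag{4.2}
$$

We write $\mathbb E_{k-1}$ for conditional expectation given $\mathcal F_{k-1}$, and $\langle y_k\rangle=\frac1n\sum_{k=2}^ny_k$. Dependence on $n$ is often left implicit. For $R>0$, define
$$
\Phi_k^R=\Phi_k\mathbf 1_{\{|\Phi_k|\le R\}},\qquad
V_k^R=V_k\mathbf 1_{\{|V_k|\le R\}}-\mathbb E_{k-1}\big[V_k\mathbf 1_{\{|V_k|\le R\}}\big],
$$
$$
S^R=\big\langle\Phi^R_{k-1}(\Phi^R_{k-1})'\big\rangle,\qquad
\mu^R=\langle\Phi^R_{k-1}\rangle,\qquad
p^R=\langle\mathbf 1_{\{|\Phi_{k-1}|\le R\}}\rangle,\qquad
Z^R=\langle\Phi^R_{k-1}V^R_k\rangle .
$$
Let $\omega(R)=\mathbb E[W^2\mathbf 1_{\{W>R\}}]$, which tends to zero as $R\to\infty$. By (M.1) and (M.2),
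$$
|V_k^R|\le2R,\qquad \mathbb E_{k-1}(V_k-V_k^R)^2\le\omega(R),\qquad 0\le\sigma^2-\mathbb E_{k-1}(V_k^R)^2\le2\omega(R). \tag{4.3}
$$
For $L\ge R$, we likewise have $|V_k^L-V_k^R|\le2L$ and $\mathbb E_{k-1}(V^L_k-V^R_k)^2\le\omega(R)$.

To prove (2.1) and the LDPs together, we let $(b_n)$ be *either a speed or the constant sequence $1$*, always with $t_n=b_n/\sqrt n$. For events $E_n$, put
$$
\mathcal E(E_n)=\limsup_{n\to\infty}b_n^{-2}\log\mathbb P(E_n).
$$
The events are *negligible* if $\mathcal E(E_n)=-\infty$. We write

* $Y_n=o_e(u_n)$ if $\mathcal E(|Y_n|>\delta u_n)=-\infty$ for every $\delta>0$;
* $Y_n=O_e(u_n)$ if $\mathcal E(|Y_n|>Ku_n)\to-\infty$ as $K\to\infty$;
* $Y_{j,n}\rightsquigarrow0$ if $\mathcal E(|Y_{j,n}|>\delta t_n)\to-\infty$ as $j\to\infty$, for every $\delta>0$.

The symbols $o_e$ and $O_e$ obey the same rules as $o_{\mathbb P}$ and $O_{\mathbb P}$, to which they reduce when $b_n=1$.

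### 4.1. Proof of Theorem 2.1

We first collect some tools that need no Chen–Ledoux condition. They will also serve for Theorem 3.1.

**Lemma 4.1.** *For every $\eta>0$ there are $R_0,c,C>0$ such that, for all $R\ge R_0$ and $n\ge2$,*
$$
\mathbb P\big(\|S^R-\Lambda\|+|\mu^R|+|p^R-1|>\eta\big)\le C\exp(-cn/R^2).
$$

*Proof.* Fix $\gamma\in(0,1)$ and choose $L\ge1$ with $\omega(L)\le\gamma$. The constants $C_0,\dots,C_3\ge1$ below do not depend on $\gamma,L,R,n$. Define $Y_1=0$ and $Y_k=AY_{k-1}+V_k^Le_1$, so that $|Y_k|\le C_0L$. With $\Sigma=\langle Y_{k-1}Y_{k-1}'\rangle$, summation gives
$$
\Sigma-A\Sigma A'=\langle(V_k^L)^2\rangle e_1e_1'+\big\langle V_k^L(AY_{k-1}e_1'+e_1Y_{k-1}'A')\big\rangle-\frac{Y_nY_n'}n,
$$
$$
(I-A)\langle Y_{k-1}\rangle=\langle V_k^L\rangle e_1-\frac{Y_n}n .
$$
The linear maps on the left are invertible. By (4.3) and the Azuma–Hoeffding inequality, outside an event of probability at most $Ce^{-cn}$,
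$$
\|\Sigma-\Lambda\|+|\langle Y_{k-1}\rangle|\le C_1\gamma. \tag{4.4}
$$

Put $u_1=|\Phi_1|$ and $u_i=|V_i-V_i^L|$ for $i\ge2$. By (4.1) and the Cauchy–Schwarz inequality,
$$
|\Phi_k-Y_k|^2\le C\sum_{i=1}^k\lambda^{k-i}u_i^2 .
$$
Let $R\ge2C_0L$ and $g_k=\min(|\Phi_k-Y_k|,R)$. Since $\sum_{l\ge0}\min(\lambda^lx,1)\le C\log(1+x)$ for all $x\ge0$, we get
$$
\sum_{k=1}^{n-1}g_k^2\le C_2R^2\sum_{i=1}^{n-1}\log\big(1+u_i^2/R^2\big).
$$
Successive conditioning and (4.3) give
$$
\mathbb E\prod_{i=1}^{n-1}\big(1+u_i^2/R^2\big)\le\big(1+\mathbb E|\Phi_1|^2\big)e^{n\gamma/R^2}.
$$
By Markov's inequality, outside an event of probability at most $Ce^{-n\gamma/R^2}$,
$$
\langle g_{k-1}^2\rangle\le2C_2\gamma. \tag{4.5}
$$

Since $|Y_k|\le R/2$, we have $|\Phi_k^R-Y_k|\le2g_k$ and $\mathbf 1_{\{|\Phi_k|>R\}}\le4g_k^2/R^2$. When (4.4) and (4.5) hold, the Cauchy–Schwarz inequality therefore bounds the quantity in the lemma by $C_3\sqrt\gamma+1/n$. Choose $\gamma$ small, and enlarge $C$ to cover small $n$. $\square$

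We shall use Lemma 4.1 in two ways. If $R$ is of order $t_n^{-1/4}$, then $n/R^2\gg b_n^2$, so $S^R=\Lambda+o_e(1)$. Also, there is a sequence $\eta_j\to0$ such that, for each fixed integer $j\ge1$, outside negligible events,
$$
\|S^j-\Lambda\|+|\mu^j|+|p^j-1|\le\eta_j. \tag{4.6}
$$

**Lemma 4.2.** *Let $(\xi_k)$ be adapted with values in $\mathbb R^2$ and $|\xi_k|\le B/t$. Put $M=\langle\xi_k-\mathbb E_{k-1}\xi_k\rangle$ and $v=\langle\mathbb E_{k-1}|\xi_k|^2\rangle$. For all $K,\delta,v_0>0$,*
$$
\mathbb P\big(|M|>\delta t,\ v\le v_0\big)\le4\exp\Big(-nt^2\big(K\delta/2-K^2e^{KB}v_0\big)\Big). \tag{4.7}
$$
*In particular, let $t=t_n$ and let $B$ be fixed. Allow $\xi_k$ to depend on $n$ and $j$, the bound on $|\xi_k|$ holding for each $j$ when $n$ is large.*

*(a) If $v\le v_0$ outside negligible events, then $M=O_e(t_n)$, uniformly in $j$.*

*(b) If $v\le v_j$ outside negligible events and $v_j\to0$, then $M\rightsquigarrow0$.*

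*(c) If $v=o_e(1)$, then $M=o_e(t_n)$.*

*Proof.* Let $y_k$ be a fixed coordinate of $\xi_k$ or of $-\xi_k$. From $e^x\le1+x+x^2e^{|x|}$, we see that
$$
\exp\Big(Kt\sum_{k=2}^m(y_k-\mathbb E_{k-1}y_k)-K^2t^2e^{KB}\sum_{k=2}^m\mathbb E_{k-1}|\xi_k|^2\Big)
$$
is a supermartingale in $m$. Markov's inequality and a union bound over the four choices give (4.7). For (a), take $K=1$ and let $\delta\to\infty$. For (b) and (c), let $v_0\to0$ and then $K\to\infty$. $\square$

We need the following special case of a result of Puhalskii [18], recalled as Theorem 4.7 in [4].

**Theorem 4.3 (Puhalskii).** *Let $(b_n)$ be a speed, and let $(m_k^n)_{k\le n}$ be an array of martingale differences in $\mathbb R^2$, bounded by a deterministic sequence that is $o(\sqrt n/b_n)$. Suppose that $\frac1n\sum_k\mathbb E_{k-1}[m^n_k(m^n_k)']=Q+o_e(1)$, with $Q$ positive definite. Then $\frac1{b_n\sqrt n}\sum_km_k^n$ satisfies an LDP with good rate function $\frac12x'Q^{-1}x$.*

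From now on, let $R_n=t_n^{-1/4}$ and $Z=Z^{R_n}$.

**Lemma 4.4.** *We have $Z=O_e(t_n)$ and $Z^j-Z\rightsquigarrow0$. If $(b_n)$ is a speed, then $Z/t_n$ satisfies an LDP with good rate function $x'\Lambda^{-1}x/(2\sigma^2)$. If $b_n=1$, then*
$$
Z=\langle\Phi_{k-1}V_k\rangle+o_{\mathbb P}(n^{-1/2}),\qquad \langle\Phi_{k-1}\Phi_{k-1}'\rangle=\Lambda+o_{\mathbb P}(1). \tag{4.8}
$$

*Proof.* The summands of $Z$ are martingale differences bounded by $2t_n^{-1/2}$. By (4.3) and Lemma 4.1, their average conditional covariance is $\sigma^2\Lambda+o_e(1)$. Thus Lemma 4.2(a) and Theorem 4.3 apply.

For $Z-Z^j$ and $n$ large, the quantity $v$ of Lemma 4.2 is at most
$$
2\sigma^2\operatorname{tr}(S^{R_n}-S^j)+2\omega(j)\operatorname{tr}S^j .
$$
Hence (4.6) and Lemma 4.2(b) give $Z^j-Z\rightsquigarrow0$.

Finally, $|\Phi_k|^2\le C\big(|\Phi_1|^2+\sum_{i=2}^k\lambda^{k-i}V_i^2\big)$, so $(|\Phi_k|^2)$ is uniformly integrable by (M.2). It follows that $\mathbb E|\Phi_k-\Phi_k^{R_n}|^2$ and $\mathbb E|\Phi_{k-1}V_k-\Phi_{k-1}^{R_n}V_k^{R_n}|^2$ tend to zero uniformly in $k$. Orthogonality of martingale differences and Lemma 4.1 give (4.8). $\square$

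**The construction.** We start from a *pilot* statistic $\check\alpha$ with $|\check\alpha|\le3$ and from *auxiliary* statistics $\zeta_1,\zeta_2,\dots$, all with values in $\mathbb R^2$. They will be chosen differently for Theorems 2.1 and 3.1. Let
$$
r_k=X_k-\check\alpha'\Phi_{k-1}.
$$
For $s>0$, define a truncated Newton step by
$$
N(s)=(S^R)^{-1}\big\langle\pi_{1/s}(\Phi^R_{k-1}r_k)\big\rangle,\qquad R=s^{-1/4}.
$$
We say that $s$ is *accepted* if $|N(s)|\le s$. Put
$$
\Delta=\Big(\sum_{j=1}^n2^{-j}\min(1,|\zeta_j|)\Big)^{1/2}.
$$
List the dyadic numbers $2^{-i}$ that lie in $[1/n,\Delta]$, in decreasing order. Go down the list until a value is not accepted or the list ends. Let $\widehat s$ be the last accepted value met, and put $\widehat N=N(\widehat s)$. If there is no such value, put $\widehat N=0$. Finally, set
$$
\widetilde\alpha=\check\alpha+\widehat N,\qquad
\begin{pmatrix}\widetilde\theta_n\\ \widetilde\rho_n\end{pmatrix}=F(\widetilde\alpha),\qquad
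\widetilde D_n=2(1-\widetilde\rho_n),\qquad
F(\beta)=\frac{\beta_1}{1-\beta_2}\begin{pmatrix}1\\-\beta_2\end{pmatrix}. \tag{4.9}
$$

The reason for using $\Delta$ is the following. For fixed $s$, the step $N(s)$ has an unknown bias, so the search must start from a value that tends to zero. No deterministic sequence tending to zero lies above every admissible $(t_n)$. The random value $\Delta$ falls to the order of $t_n$ only when the pilot needs no correction.

For the analysis, put
$$
d=\alpha-\check\alpha,\qquad N^*=d+\Lambda^{-1}Z .
$$

**Lemma 4.5.** *Assume that $d=O_e(t_n)$.*

*(i) If $(s_n)$ is deterministic and $s_n/t_n$ is bounded away from $0$ and $\infty$, then $N(s_n)=N^*+o_e(t_n)$.*

*(ii) There is $s_0>0$ such that*
$$
\lim_{K\to\infty}\mathcal E\big(\text{some dyadic } s\in[Kt_n,s_0]\text{ is not accepted}\big)=-\infty .
$$

*Proof.* Let $s\le1/144$, $R=s^{-1/4}$ and $\xi_k=\pi_{1/s}(\Phi^R_{k-1}V_k)$. We have
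$$
\Phi^R_{k-1}r_k=\Phi^R_{k-1}V_k+\Phi^R_{k-1}(\Phi^R_{k-1})'d .
$$
Since $|d|\le6$, the last term has norm at most $R^2|d|\le1/(2s)$. If $|V_k|\le R^3/2$, the projection $\pi_{1/s}$ therefore fixes both $\Phi^R_{k-1}r_k$ and $\Phi^R_{k-1}V_k$. As the projection is $1$-Lipschitz,
$$
\big|\langle\pi_{1/s}(\Phi^R_{k-1}r_k)\rangle-\langle\xi_k\rangle-S^Rd\big|\le2q(s)|d|,\qquad
q(s)=R^2\big\langle\mathbf 1_{\{|V_k|>R^3/2\}}\big\rangle. \tag{4.10}
$$
Each indicator has conditional mean at most $4\sigma^2/R^6$. So, for every $\eta>0$ and all sufficiently small $s$,
$$
\mathbb P(q(s)>\eta)\le\exp\Big(-\frac{n\eta}{R^2}+\frac{8n\sigma^2}{R^6}\Big)\le\exp\big(-n\eta\sqrt s/2\big). \tag{4.11}
$$
Moreover, $|\Phi^R_{k-1}V_k|>1/s$ implies $|V_k|>R^3$. Hence
$$
|\mathbb E_{k-1}\xi_k|\le s\,\omega(R^3)|\Phi^R_{k-1}|^2,\qquad
\mathbb E_{k-1}|\xi_k-\Phi^R_{k-1}V_k|^2\le\omega(R^3)|\Phi^R_{k-1}|^2. \tag{4.12}
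$$

(i) Take $s=s_n$ and apply Lemma 4.2(c) to $\xi_k-\Phi^{R_n}_{k-1}V^{R_n}_k$. The corresponding $v$ is at most
$$
3\omega(R^3)\operatorname{tr}S^R+3\sigma^2\big|\operatorname{tr}(S^R-S^{R_n})\big|+3\omega(R_n)\operatorname{tr}S^{R_n}=o_e(1).
$$
Together with the first bound in (4.12), this gives $\langle\xi_k\rangle=Z+o_e(t_n)$. We also know that $S^R=\Lambda+o_e(1)$, that $q(s_n)=o_e(1)$, and that $d$ and $Z$ are $O_e(t_n)$. The claim follows from (4.10).

(ii) Let $2\nu$ be the smallest eigenvalue of $\Lambda$. Apply Lemma 4.1, (4.11), (4.12), and (4.7) with $t=s$, $B=1$, $\delta=\nu/4$ and a small fixed value of its parameter $K$. We obtain $s_0,c,C>0$ such that, for each $s\le s_0$ and each $n$, outside an event of probability at most $Ce^{-cns^2}$,
$$
\|S^R-\Lambda\|\le\nu,\qquad q(s)\le\nu,\qquad|\langle\xi_k\rangle|\le\nu s/2 .
$$
By (4.10), these bounds imply $|N(s)|\le s/2+3|d|$. For $K\ge1$ and $b_n\ge1$, the probability of the event in (ii) is thus at most
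$$
\mathbb P(|d|>Kt_n/6)+C\sum_{i\ge0}e^{-c4^iK^2b_n^2}\le\mathbb P(|d|>Kt_n/6)+C'e^{-cK^2b_n^2}.\qquad\square
$$

The pilot and the auxiliary statistics will only have to satisfy
$$
d=O_e(t_n),\qquad \zeta_j=o_e(1)\ \text{ for each fixed }j,\qquad \zeta_j-Z-\Lambda d\rightsquigarrow0. \tag{P}
$$

**Lemma 4.6.** *Under (P), we have $\widetilde\alpha-\alpha=\Lambda^{-1}Z+o_e(t_n)$.*

*Proof.* We must show that $\widehat N-N^*=o_e(t_n)$. Fix $\delta\in(0,1)$ and $H>0$. By (P) and Lemma 4.5(ii), we can fix $j$ and $K\ge1$ such that, outside events $E_n$ with $\mathcal E(E_n)\le-H$,
$$
|\Lambda^{-1}\zeta_j-N^*|\le\delta t_n\quad\text{and every dyadic }s\in[Kt_n,s_0]\text{ is accepted.} \tag{4.13}
$$
Condition (P) gives $\Delta=o_e(1)$. The interval $[\delta t_n,2Kt_n]$ contains a bounded number of dyadic values. By Lemma 4.5(i), outside negligible events we therefore also have
$$
\Delta\le s_0\quad\text{and}\quad|N(s)-N^*|\le\delta t_n\ \text{ for every dyadic }s\in[\delta t_n,2Kt_n]. \tag{4.14}
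$$
We claim that, for large $n$, (4.13) and (4.14) imply $|\widehat N-N^*|\le4\delta t_n$.

Suppose first that $\Delta\ge2Kt_n$. The search reaches and accepts the dyadic value in $[Kt_n,2Kt_n)$, so $\widehat s$ exists and $\widehat s<2Kt_n$. If $\widehat s\ge\delta t_n$, the claim follows from (4.14). Otherwise the dyadic value in $[\delta t_n,2\delta t_n)$ was accepted, and (4.14) gives $|N^*|\le3\delta t_n$. Since $|\widehat N|\le\widehat s<\delta t_n$, the claim follows again.

Suppose next that $\Delta<2Kt_n$. Then $\min(1,|\zeta_j|)\le2^{j+2}K^2t_n^2$, so (4.13) gives $|N^*|\le2\delta t_n$ for large $n$. If $\widehat s$ exists and $\widehat s\ge\delta t_n$, we use (4.14). In all other cases $|\widehat N|\le\delta t_n$.

This proves the claim. As $\delta$ and $H$ are arbitrary, the lemma follows. $\square$

**Lemma 4.7.** *If (P) holds for a speed, then the sequences (2.2) satisfy LDPs with good rate functions $I_\Gamma$ and $I_D$ at that speed. If (P) holds for $b_n=1$, then (2.1) holds.*

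*Proof.* The map $F$ is smooth near $\alpha$, and $F(\alpha)=(\theta^*,\rho^*)'$. Its Jacobian matrix $G$ at $\alpha$ has rows
$$
G_1=\frac{(1,\theta^*)}{1+\theta\rho},\qquad G_2=\theta\rho\,G_1-(0,\theta^*).
$$
By (4.2), $\sigma^2G\Lambda^{-1}G'=\Gamma$. Lemmas 4.4 and 4.6 give
$$
F(\widetilde\alpha)-F(\alpha)=G\Lambda^{-1}Z+o_e(t_n).
$$
The LDPs now follow from Lemma 4.4, by contraction and exponential equivalence [6, Theorems 4.2.1 and 4.2.13].

Now let $b_n=1$, and let $\widehat\alpha=\langle\Phi_{k-1}\Phi_{k-1}'\rangle^{-1}\langle\Phi_{k-1}X_k\rangle$. By (4.8) and Lemma 4.6, $\widetilde\alpha-\widehat\alpha=o_{\mathbb P}(n^{-1/2})$. Put $\varrho_l=\langle X_kX_{k-l}\rangle/\langle X_k^2\rangle$ for $l=1,2$, and note that $\varrho_1\to\theta^*\in(-1,1)$ in probability. Since $\sup_k\mathbb E X_k^2<\infty$, boundary terms contribute $O_{\mathbb P}(1/n)$ to each average. Up to errors of that order, expanding the definitions gives
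$$
\widehat\theta_n=\varrho_1,\qquad
\widehat\rho_n=\frac{\varrho_1(\varrho_1^2-\varrho_2)}{1-\varrho_1^2},\qquad
\widehat D_n=2(1-\widehat\rho_n),
$$
$$
\widehat\alpha_2=\frac{\varrho_2-\varrho_1^2}{1-\varrho_1^2},\qquad
\widehat\alpha_1=\varrho_1(1-\widehat\alpha_2).
$$
Thus $(\widehat\theta_n,\widehat\rho_n)'=F(\widehat\alpha)+O_{\mathbb P}(1/n)$, and (2.1) follows. $\square$

The Chen–Ledoux condition enters only through the next lemma. It is a form of the truncation argument of [14] and [8].

**Lemma 4.8.** *Suppose that $(b_n)$ is a regular speed satisfying (CL$_1$), or that $b_n=1$. For fixed $\gamma>0$, put $\tau=\gamma/t_n$. Then $\langle|V_k-V_k^\tau|\rangle=o_e(t_n)$.*

*Proof.* We have $\mathbb E_{k-1}\big[|V_k|\mathbf 1_{\{|V_k|>\tau\}}\big]\le\omega(\tau)/\tau=o(t_n)$. This settles the case $b_n=1$. It also reduces the other case to proving that $\langle|V_k|\mathbf 1_{\{|V_k|>\tau\}}\rangle=o_e(t_n)$.

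Put $x_m=b_m\sqrt m=mt_m$. This sequence increases, and regularity gives $x_{m+1}\le2x_m$. For $y\in[1/t_n,x_n]$, let $m\le n$ be the largest index with $x_m\le y$. Then $m\to\infty$ as $n\to\infty$, uniformly in $y$, and $y\le2x_m$. Consequently,
$$
b_m^2=t_mx_m\ge t_ny/2,\qquad \frac1m=\frac{b_m^2}{x_m^2}\le4t_n^2b_m^2 .
$$
Given $H>0$, condition (CL$_1$) at the index $m$ yields, for large $n$ and all such $y$,
$$
\mathbb P(W>y)\le\frac1me^{-(2H+1)b_m^2}\le4t_n^2e^{-Ht_ny}. \tag{4.15}
$$

Let $\chi(y)=\min(y,x_n)\mathbf 1_{\{y>\tau\}}$, which is nondecreasing in $y$. Fix $K>0$ and take $H=2K+1$. We use (M.2), (4.15) and the fact that $\mathbb P(W>\tau)=o(t_n^2)$. For large $n$,
$$
\mathbb E_{k-1}e^{Kt_n\chi(|V_k|)}\le1+e^K\mathbb P(W>\tau)+\sum_{1\le i\le b_n^2}e^{K(i+1)}\mathbb P(W>i/t_n)\le1+5t_n^2 .
$$
Hence $\mathbb P(\langle\chi(|V_k|)\rangle>\delta t_n)\le\exp(-(K\delta-5)b_n^2)$. Since $K$ is arbitrary, $\langle\chi(|V_k|)\rangle=o_e(t_n)$. Finally, the events $\{\max_{k\le n}|V_k|>x_n\}$ are negligible by (CL$_1$). $\square$

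**Proof of Theorem 2.1.** Let $w_k=(1+|\Phi_{k-1}|)^{-3}$. In the construction (4.9), take
$$
\check\alpha=\pi_3\Big(\langle w_k\Phi_{k-1}\Phi_{k-1}'\rangle^{-1}\langle w_k\Phi_{k-1}X_k\rangle\Big),\qquad
\zeta_j=\langle\Phi^j_{k-1}r_k\rangle .
$$
By Lemma 4.7, it suffices to verify (P) under the assumptions of Lemma 4.8.

If $(g_k)$ is predictable and bounded by a constant, then
$$
\langle g_kV_k\rangle=O_e(t_n). \tag{4.16}
$$
Indeed, Lemma 4.8 lets us replace $V_k$ by $V_k^{1/t_n}$, after which Lemma 4.2(a) applies.

For every $R$ we have $\langle w_k\Phi_{k-1}\Phi_{k-1}'\rangle\ge(1+R)^{-3}S^R$ as quadratic forms. By Lemma 4.1 with $R$ large and fixed, this matrix has a bounded inverse outside negligible events. There, $|d|\le C|\langle w_k\Phi_{k-1}V_k\rangle|$, because $\pi_3$ is $1$-Lipschitz and fixes $\alpha$. So $d=O_e(t_n)$ by (4.16).

Next, $\zeta_j=\langle\Phi^j_{k-1}V_k\rangle+S^jd$ is $O_e(t_n)$ for each $j$, and in particular $o_e(1)$. With $\tau=1/(jt_n)$, Lemma 4.8 gives
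$$
\zeta_j-Z-\Lambda d=(Z^j-Z)+(S^j-\Lambda)d+\big\langle\Phi^j_{k-1}(V_k^\tau-V_k^j)\big\rangle+o_e(t_n).
$$
The first term is $\rightsquigarrow0$ by Lemma 4.4, and the second by (4.6). For large $n$, the summands of the third are martingale differences bounded by $2/t_n$, with $v\le\omega(j)\operatorname{tr}S^j$. So the third term is $\rightsquigarrow0$ by Lemma 4.2(b). This proves (P), and with it the theorem. $\square$

### 4.2. Proofs of Theorem 2.2 and Corollary 2.3

**Proof of Theorem 2.2.** With zero initial values, (4.1) holds for all $k\ge1$ if we set $\Phi_0=0$. Let $C_A=\sum_{l\ge0}\|A^l\|$. Since $D^*$ is a nonconstant rational function of $(\theta,\rho)$, it is not constant on any open set. We can therefore choose $(\theta_1,\rho_1)\in(-1,1)^2$ whose coefficient vector $\alpha+h$ and limit $D_1^*$ satisfy
$$
C_A|h|\le\tfrac12,\qquad \delta:=\tfrac12|D_1^*-D^*|>0 .
$$
For each $R\ge2$ we build a model $\mathbb Q$ with parameters $(\theta_1,\rho_1)$ and noise in $\mathcal N(f)$. We then show that its relative entropy per observation with respect to $\mathbb P$ is small when $R$ is large.

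Given the past, put
$$
u_k=h'\Phi_{k-1},\qquad \bar u_k=\pi_R(u_k),\qquad z_k=\sqrt{R^3\big(R^3-(R-1)\bar u_k^2\big)}\in[0,R^3].
$$
Draw
$$
J_k=\begin{cases}R\bar u_k&\text{with probability }R^{-1},\\ \pm z_k&\text{with probability }\tfrac12R^{-3}\text{ each},\\ 0&\text{otherwise.}\end{cases}
$$
Draw $U_k$ with density $f$, independently of the past and of $J_k$. Set
$$
V_k=U_k+J_k-\bar u_k,\qquad X_k=(\alpha+h)'\Phi_{k-1}+V_k .
$$
The conditional mean of $J_k$ is $\bar u_k$. Its conditional variance is $(R-1)\bar u_k^2+R^{-3}z_k^2=R^3$, which is constant. Also $|V_k-U_k|\le R^3+R$. Thus the noise belongs to $\mathcal N(f)$, and $T_n\to D_1^*$ in $\mathbb Q$-probability.

The same process can be written as
$$
X_k=\alpha'\Phi_{k-1}+U_k+y_k,\qquad y_k=J_k+u_k-\bar u_k. \tag{4.17}
$$
Given the past, the mean of $|y_k|$ is at most $|\bar u_k|+1+|u_k-\bar u_k|=|u_k|+1$. With $M=\mathbb E|U_1|+1$, it follows from (4.17) that
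$$
\mathbb E_{\mathbb Q}|\Phi_k|\le C_A\Big(M+|h|\max_{i<k}\mathbb E_{\mathbb Q}|\Phi_i|\Big).
$$
By induction, $\mathbb E_{\mathbb Q}|\Phi_k|\le2C_AM$, and so $\mathbb E_{\mathbb Q}|u_k|\le M$. Now $y_k\ne0$ requires $J_k\ne0$ or $|u_k|>R$. Therefore, for all $k$ and $R$,
$$
\mathbb E_{\mathbb Q}|y_k|\le M+1,\qquad \mathbb Q(y_k\ne0)\le\frac{M+2}R. \tag{4.18}
$$

Let
$$
\kappa(y)=\int f(x)\log\frac{f(x)}{f(x+y)}\,dx
$$
be the relative entropy of $f(\cdot-y)$ with respect to $f$. By (2.3), for every $\eta>0$ there is $C_\eta$ such that
$$
\kappa(y)\le\eta|y|+C_\eta\mathbf 1_{\{y\ne0\}} .
$$
Let $\mathcal K_n$ be the relative entropy of the law of $(X_1,\dots,X_n)$ under $\mathbb Q$ with respect to its law under $\mathbb P$. Given the earlier observations, $X_k-\alpha'\Phi_{k-1}$ has density $f$ under $\mathbb P$. By (4.17), its density under $\mathbb Q$ is a mixture of the shifts $f(\cdot-y_k)$. The chain rule, the convexity of relative entropy and (4.18) give
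$$
\frac{\mathcal K_n}n\le\frac1n\sum_{k=1}^n\mathbb E_{\mathbb Q}\,\kappa(y_k)\le\eta(M+1)+C_\eta\frac{M+2}R. \tag{4.19}
$$

Let $E_n=\{|T_n-D^*|>\delta\}$. Then $\mathbb Q(E_n)\to1$, and the entropy inequality gives
$$
\mathbb Q(E_n)\log\frac1{\mathbb P(E_n)}\le\mathcal K_n+\log2 .
$$
So the upper limit of $\ell_n:=-\frac1n\log\mathbb P(E_n)$ is at most the right-hand side of (4.19). Letting $R\to\infty$ and then $\eta\to0$ proves (2.4).

Choose $n_0$ such that $\ell_m<\infty$ for all $m\ge n_0$, and define
$$
t_n^4=\sup_{m\ge n_0}\ \min(1,m/n)\,(\ell_m+1/m),\qquad b_n=t_n\sqrt n .
$$
Then $(t_n)$ is nonincreasing and tends to zero, while $(nt_n^4)$ is nondecreasing. So $(b_n)$ is a regular speed. For $n\ge n_0$ we have $\ell_n\le t_n^4$, whence
$$
-b_n^{-2}\log\mathbb P(E_n)=\ell_n/t_n^2\le t_n^2\longrightarrow0 .
$$
Since $xt_n<\delta$ for large $n$, this proves (2.5). $\square$

**Proof of Corollary 2.3.** The function $\varphi(y)=y$ is sufficient by Theorem 2.1, and (CL$_a$) implies (CL$_1$) when $a\ge1$.

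Now let $\varphi(y)=o(y)$. For each $\eta>0$, choose $C_\eta$ with $\varphi(y)+\sqrt y\le\eta y+C_\eta$ for all $y\ge0$, and put $\psi(y)=\inf_{\eta>0}(\eta y+C_\eta)$. The function $\psi$ is continuous, nondecreasing, concave and nonnegative, hence subadditive. It is $o(y)$ and it dominates $\varphi(y)+\sqrt y$.

The density $f$ proportional to $e^{-2\psi(|x|)}$ has mean zero and finite variance, and it satisfies (2.3). For $W=|U_1|+B$,
$$
\mathbb E\,e^{\varphi(W)}\le Ce^{\psi(B)}\int e^{-\psi(|x|)}\,dx<\infty .
$$
By Markov's inequality, every noise in $\mathcal N(f)$ satisfies (CL$_\varphi$) at every speed. If $\varphi$ were sufficient, the corresponding statistic would satisfy the LDP for all these noises at every regular speed. In particular, it would be consistent for all of them. Theorem 2.2 would then give (2.5) at some regular speed, contradicting the LDP upper bound. $\square$

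### 4.3. Proof of Theorem 3.1

We use the construction (4.9) with a different pilot and different auxiliary statistics. For weights $w_k$ and complex numbers $y_k$, let
$$
\mathcal C_w(y_k)=\langle w_k\rangle\langle w_k\Phi_{k-1}y_k\rangle-\langle w_k\Phi_{k-1}\rangle\langle w_ky_k\rangle .
$$
This weighted covariance does not change when a constant is added to all the $y_k$. With $w_k=(1+|\Phi_{k-1}|)^{-3}$, put
$$
\Psi(\beta,z)=\mathcal C_w\big(e^{iz(X_k-\beta'\Phi_{k-1})}\big).
$$
Let $\check\alpha$ be the lexicographically smallest minimizer of $\int_0^1|\Psi(\beta,z)|\,dz$ over $|\beta|\le3$. With $w_k^j=\mathbf 1_{\{|\Phi_{k-1}|\le j\}}$, let
$$
\zeta_j=\mathcal C_{w^j}\big(j\sin(r_k/j)\big).
$$
In this subsection the noise is independent, and $(b_n)$ is any speed or the constant sequence $1$.

**Lemma 4.9.** *We have $d=O_e(t_n)$.*

*Proof.* Write $\mathcal C_w(y_k)=\langle g_ky_k\rangle$, where $g_k=w_k\big(\langle w_l\rangle\Phi_{k-1}-\langle w_l\Phi_{l-1}\rangle\big)$. Then $|g_k|\le(1+|\Phi_{k-1}|)^{-2}$. For every $R$,
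$$
\langle g_k\Phi_{k-1}'\rangle=\frac1{2n^2}\sum_{k,l=2}^nw_kw_l(\Phi_{k-1}-\Phi_{l-1})(\Phi_{k-1}-\Phi_{l-1})'\ \ge\ \frac{p^RS^R-\mu^R(\mu^R)'}{(1+R)^6}.
$$
By Lemma 4.1, there is $\nu>0$ such that this matrix is at least $3\nu I$ outside negligible events.

Let $|\beta|\le3$ and $h=\alpha-\beta$, so that $|h|\le6$. For real $v$ and $x$,
$$
|e^{iv}(e^{ix}-1)-ix|\le x^2/2+|x|\min(2,|v|).
$$
Taking $v=zV_k$ and $x=zh'\Phi_{k-1}$, we obtain
$$
\big|\Psi(\beta,z)-\Psi(\alpha,z)-iz\langle g_k\Phi_{k-1}'\rangle h\big|\le z|h|\Big(3z+\big\langle\min(2,z|V_k|)\big\rangle\Big).
$$
Choose $z_0\in(0,1]$ with $3z_0+\mathbb E\min(2,z_0|V_1|)<\nu$. By Hoeffding's inequality, outside negligible events the last bracket is at most $\nu$ at $z=z_0$, and hence for all $z\le z_0$. Then
$$
|\Psi(\beta,z)-\Psi(\alpha,z)|\ge2\nu z|h|\qquad\text{for all }0\le z\le z_0\text{ and }|\beta|\le3 .
$$
Take $\beta=\check\alpha$, integrate over $[0,z_0]$ and use the minimality of $\check\alpha$. This gives
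$$
\nu z_0^2\,|d|\le2\int_0^1|\Psi(\alpha,z)|\,dz. \tag{4.20}
$$

By independence, the variables $\chi_k=e^{izV_k}-\mathbb Ee^{izV_1}$ are martingale differences. They differ from $e^{izV_k}$ by a constant, so
$$
|\Psi(\alpha,z)|=|\mathcal C_w(\chi_k)|\le|\langle w_k\Phi_{k-1}\chi_k\rangle|+|\langle w_k\chi_k\rangle| .
$$
The summands on the right are martingale differences bounded by $2$. The Azuma–Hoeffding inequality gives $\mathbb E\exp(cn|\Psi(\alpha,z)|^2)\le C$, uniformly in $n$ and $z$. By Jensen's inequality, the same bound holds with $|\Psi(\alpha,z)|$ replaced by its integral over $[0,1]$. This integral is therefore $O_e(t_n)$, and (4.20) completes the proof. $\square$

**Proof of Theorem 3.1.** By Lemmas 4.7 and 4.9, it remains to check the conditions on $\zeta_j$ in (P). Put
$$
\psi_k^j=j\sin(V_k/j)-\mathbb E[j\sin(V_1/j)],\qquad c_j=\mathbb E\cos(V_1/j).
$$
When $|\Phi_{k-1}|\le j$, Taylor's formula gives
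$$
j\sin(r_k/j)=\mathbb E[j\sin(V_1/j)]+\psi_k^j+\cos(V_k/j)\,\Phi_{k-1}'d+O(j|d|^2).
$$
The constant term does not contribute to $\zeta_j$. For fixed $j$, the remainder contributes $o_e(t_n)$. By the Azuma–Hoeffding inequality, replacing $\cos(V_k/j)$ by $c_j$ changes $\zeta_j$ by $o_e(1)|d|=o_e(t_n)$. Thus
$$
\zeta_j=p^j\langle\Phi^j_{k-1}\psi_k^j\rangle-\mu^j\langle w_k^j\psi_k^j\rangle+c_j\big(p^jS^j-\mu^j(\mu^j)'\big)d+o_e(t_n). \tag{4.21}
$$
Since $\mathbb E(\psi^j_k)^2\le\sigma^2$, Lemma 4.2(a) and (4.6) show that $\langle\Phi^j_{k-1}\psi_k^j\rangle$ and $\langle w_k^j\psi_k^j\rangle$ are $O_e(t_n)$, uniformly in $j$. In particular, $\zeta_j=o_e(1)$ for each $j$.

As $c_j\to1$, it follows from (4.6) and (4.21) that
$$
\zeta_j-\langle\Phi^j_{k-1}\psi_k^j\rangle-\Lambda d\rightsquigarrow0 .
$$
By dominated convergence, $\mathbb E(\psi_1^j-V_1^j)^2\to0$. Lemma 4.2(b) therefore gives $\langle\Phi^j_{k-1}\psi_k^j\rangle-Z^j\rightsquigarrow0$. Finally, $Z^j-Z\rightsquigarrow0$ by Lemma 4.4. This proves (P), and with it the theorem. $\square$

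### 4.4. Proof of Proposition 3.3

Choose $\varpi\in\{\pi/2,\pi/3\}$ such that $\delta:=\frac12|2-2\cos\varpi-D^*|>0$. The sequence $s_k=\sin(k\varpi)/\sin\varpi$ takes its values in $\{0,1,-1\}$. Let $m\le n$ and $v>0$ depend on $n$, with $m\to\infty$ and $mv^2/n\to\infty$. Consider the event
$$
E_n=\Big\{|V_k-vs_k|\le1\text{ for all }k\le m,\quad\sum_{m<k\le n}V_k^2\le2\sigma^2n\Big\}.
$$
By independence and Markov's inequality,
$$
\mathbb P(E_n)\ge\frac12\prod_{k\le m}\mathbb P(|V_1-vs_k|\le1). \tag{4.22}
$$

On $E_n$, the vector $(V_k)_{k\le n}$ differs from $(vs_k\mathbf 1_{\{k\le m\}})_{k\le n}$ by $O(\sqrt n)=o(v\sqrt m)$ in Euclidean norm. The linear filter that produces $X$ from $V$ is bounded on $\ell^2$. It maps a sinusoid to a nonzero sinusoid of the same frequency, up to geometrically decaying transients. Hence there are $c>0$ and $\phi$ such that
$$
X_k=cv\sin(k\varpi+\phi)\mathbf 1_{\{k\le m\}}
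$$
up to an error of norm $o(v\sqrt m)$. It follows that $\widehat\theta_n\to\cos\varpi$. The residuals then have the same form, with amplitude $cv\sin\varpi$ and another phase. So $\widehat D_n\to2-2\cos\varpi$ uniformly on $E_n$, and $E_n\subset\{|\widehat D_n-D^*|>\delta\}$ for large $n$.

(a) Take $v=\sqrt n$ and $m=\lceil\log n\rceil$. By (4.22), $-\log\mathbb P(E_n)=O(\sqrt n\log n)=o(b_n^2)$.

(b) For $j\ge1$, let $v_j=2^{11^j}$ and $\mathbb P(V_1=v_j)=\mathbb P(V_1=-v_j)=e^{-v_j}$. Put the remaining mass at zero. Define
$$
b_n=(2-1/n)\,v_j^{39/8}\qquad\text{for }v_j^{10}\le n<v_{j+1}^{10},
$$
and choose the earlier terms so that the sequence increases. In the displayed range $t_n\le2v_j^{-1/8}$, so $(b_n)$ is a speed. In the same range $b_n\sqrt n>v_j^4$, and therefore
$$
n\,\mathbb P\big(V_1^4>b_n\sqrt n\big)\le3v_{j+1}^{10}e^{-v_{j+1}},\qquad b_n^2\le4v_j^{39/4}=o(v_{j+1}).
$$
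Thus (CL$_4$) holds. Along the subsequence $n=v_j^{10}$, take $v=v_j$ and $m=\lceil v_j^{17/2}\rceil$. Then $mv^2/n\to\infty$, and (4.22) gives
$$
-\log\mathbb P(E_n)=O\big(v_j^{19/2}\big)=o(b_n^2).\qquad\square
$$

## References

[1] Bahadur, R. R. On the asymptotic efficiency of tests and estimates. *Sankhyā 22* (1960), 229–252.

[2] Bahadur, R. R., and Savage, L. J. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist. 27* (1956), 1115–1122.

[3] Bercu, B., and Proïa, F. A sharp analysis on the asymptotic behavior of the Durbin–Watson statistic for the first-order autoregressive process. *ESAIM Probab. Stat. 17* (2013), 500–530.

[4] Bitseki Penda, S. V., Djellout, H., and Proïa, F. Moderate deviations for the Durbin–Watson statistic related to the first-order autoregressive process. arXiv:1201.3579. Statements and numbering refer to the version of January 2012.

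[5] Catoni, O. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. Henri Poincaré Probab. Stat. 48* (2012), 1148–1185.

[6] Dembo, A., and Zeitouni, O. *Large Deviations Techniques and Applications*, second edition. Springer, 1998.

[7] Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. Sub-Gaussian mean estimators. *Ann. Statist. 44* (2016), 2695–2725.

[8] Djellout, H. Moderate deviations for martingale differences and applications to $\phi$-mixing sequences. *Stoch. Stoch. Rep. 73* (2002), 37–63.

[9] Durbin, J., and Watson, G. S. Testing for serial correlation in least squares regression. I. *Biometrika 37* (1950), 409–428.

[10] Eichelsbacher, P., and Löwe, M. Moderate deviations for i.i.d. random variables. *ESAIM Probab. Stat. 7* (2003), 209–218.

[11] Fan, X., and Shao, Q.-M. Cramér's moderate deviations for martingales with applications. arXiv:2204.02562.

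[12] Jiang, H., Yang, G., and Yu, M. Moderate deviations for the mildly stationary autoregressive models with dependent errors. arXiv:1510.02862.

[13] Kanakeri, V., and Mitra, A. Outlier-robust linear system identification under heavy-tailed noise. arXiv:2501.00421.

[14] Ledoux, M. Sur les déviations modérées des sommes de variables aléatoires vectorielles indépendantes de même loi. *Ann. Inst. Henri Poincaré Probab. Stat. 28* (1992), 267–280.

[15] Lepskii, O. V. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl. 35* (1990), 454–466.

[16] Miao, Y., and Shen, S. Moderate deviation principle for autoregressive processes. *J. Multivariate Anal. 100* (2009), 1952–1961.

[17] Proïa, F. Moderate deviations in a class of stable but nearly unstable processes. arXiv:1905.02618.

[18] Puhalskii, A. Large deviations of semimartingales: a maxingale problem approach. I. Limits as solutions to a maxingale problem. *Stoch. Stoch. Rep. 61* (1997), 141–243.

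[19] Worms, J. Moderate deviations for stable Markov chains and regression models. *Electron. J. Probab. 4*, no. 8 (1999), 1–28.

[20] Yang, X., and Shin, S. Learning linear systems under heavy-tailed noise: a non-asymptotic analysis from a single trajectory. arXiv:2610.00637.
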